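# The Size of Approximate Robust Counterparts for a Given Intersection of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex quadratic constraints whose data depend affinely on a perturbation ranging over a bounded intersection $V$ of $K$ concentric ellipsoids in $\mathbb R^L$. We ask how large semidefinite approximate robust counterparts must be, for this particular $V$, to reach a prescribed level of conservativeness $\Omega$. For every fixed $\Omega\in(1,\sqrt{\pi/2})$ the answer lies between $c\exp(c\,\omega/\ln^4(2K))$ and $(2L)^{C\omega\ln^2(2K)}$. Here $\omega$ is the value of a small semidefinite program; within a factor $4\ln(2K)$, it is the squared Banach–Mazur distance from $V$ to a ball. The main step is geometric: $V$ has a linear image within a factor $1+\varepsilon$ of a box of dimension $\lfloor c\,\varepsilon^3\omega/\ln^4(2K)\rfloor$. The lower bound combines this with a recent theorem of Pelleriti and Pokutta on positive semidefinite rank. It needs no complexity hypothesis, and it fails at $\Omega=\sqrt{\pi/2}$.

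**Key words.** robust optimization, approximate S-lemma, semidefinite extension complexity, Banach–Mazur distance

**AMS subject classifications.** 90C22, 90C17, 46B07

## 1. Introduction

An uncertain convex quadratic constraint can be written as

$$\text{(UQC)}\qquad \|a[x]+A[x]y\|^2\le 2b[x]^Ty+c[x]\quad\forall y\in\rho V,$$

where $a[x]\in\mathbb R^M$, $A[x]\in\mathbb R^{M\times L}$, $b[x]\in\mathbb R^L$ and $c[x]\in\mathbb R$ are affine in the decision vector $x$, and $\|\cdot\|$ is the Euclidean norm. Its solution set is denoted by $\mathcal X_\rho$. Throughout, the perturbation set is an intersection of concentric, possibly degenerate, ellipsoids:

$$V=\{y\in\mathbb R^L: y^TQ_ky\le1,\ k=1,\dots,K\},\qquad Q_k\succeq0,\quad \sum_kQ_k\succ0. \tag{1.1}$$

### 1.1. Approximate robust counterparts and their size

Following Ben-Tal, Nemirovski and Roos [3], we approximate $\mathcal X_1$ from inside by the projection $\hat{\mathcal R}$, onto the $x$-space, of the solution set of finitely many linear matrix inequalities (LMIs) and linear equations. The *size* of such a system is the sum of the orders of its LMIs. It is an *approximate robust counterpart with level of conservativeness at most $\Omega$* if

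$$\mathcal X_\Omega\subseteq\hat{\mathcal R}\subseteq\mathcal X_1 .$$

Three cases are treated in [3]. A single ellipsoid admits a small counterpart of level 1. A general set (1.1) admits one of level $(2\ln(6\sum_k\operatorname{rank}Q_k))^{1/2}$. For the box $B_L=[-1,1]^L$ the exact problem is NP-hard, and level $\pi/2$ is attained.

The hardness of the box says nothing about any other given $V$. Yet in a robust model $V$ is chosen once, and the constraints vary. We therefore ask: *for which sets $V$ can the level be brought close to 1 by small systems?*

**Definition 1.1.** $N(V,\Omega)$ is the least positive integer $N$ such that every constraint (UQC) with perturbation set $V$ has an approximate robust counterpart of size at most $M+N$ and level of conservativeness at most $\Omega$.

The counterpart may depend on the constraint in any way.

### 1.2. The effective number of ellipsoids

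The answer is governed by the value of the semidefinite program

$$\omega=\min_{\lambda\ge0}\Big\{\sum_k\lambda_k\ :\ \sum_k\lambda_kQ_k\succeq Q_j,\ \ j=1,\dots,K\Big\}, \tag{1.2}$$

which we call the *effective number of ellipsoids*. Let $d(V)$ be the least $d$ such that $E\subseteq V\subseteq dE$ for some ellipsoid $E$ centered at the origin. By Lemma A.1,

$$d(V)^2\le\omega\le4\ln(2K)\,d(V)^2,\qquad \frac{L}{\max_k\operatorname{rank}Q_k}\le\omega\le\min\{K,L\}. \tag{1.3}$$

**Theorem 1.2.** *Let $1<\Omega<\sqrt{\pi/2}$. There are $c,C>0$, depending only on $\Omega$, such that every set (1.1) satisfies*

$$c\exp\Big(\frac{c\,\omega}{\ln^4(2K)}\Big)\le N(V,\Omega)\le(2L)^{C\omega\ln^2(2K)}.$$

The lower bound holds because every $V$ with large $\omega$ has a large box among its approximate linear images.

**Theorem 1.3.** *There is an absolute constant $c_0>0$ with the following property. For every set (1.1), every $\varepsilon\in(0,1]$ and every positive integer $n\le c_0\varepsilon^3\omega/\ln^4(2K)$, there is a linear map $\Pi:\mathbb R^L\to\mathbb R^n$ with*

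$$B_n\subseteq\Pi V\subseteq(1+\varepsilon)B_n .$$

This dimension is optimal up to a factor depending on $\varepsilon$ and the power of $\ln(2K)$, since the conclusion forces $\sqrt n\le(1+\varepsilon)d(V)$.

For families of sets with $K$ polynomial in $L$, Theorem 1.2 has the following implications.

(i) Counterparts of quasi-polynomial size with a fixed level in $(1,\sqrt{\pi/2})$ exist if and only if $V$ is within a polylogarithmic factor of a single ellipsoid. They then exist for every fixed level above 1.

(ii) If $V$ is a polytope, given by matrices $Q_k$ of rank one, then $\omega=L$. Hence *every* symmetric polytope with polynomially many facets requires size $\exp(cL/\ln^4L)$ for large $L$.

The lower bound is false at $\Omega=\sqrt{\pi/2}$ (Remark 3.3). It must also deteriorate with $K$. Indeed, the cross-polytope has $K=2^{L-1}$ and $\omega=L$, while its $2L$ vertices yield a small exact counterpart.

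### 1.3. Earlier work

The logarithmic guarantee for the basic semidefinite relaxation originates in [16], and the constant $\pi/2$ for positive semidefinite forms on the box is treated in [17]. For fixed $K$, robust feasibility of a given $x$ can be tested in polynomial time [2, 5]. For the box, approximating $\max_y\|Ay\|$ within a factor below $\sqrt{\pi/2}$ is NP-hard [9].

The closest set-by-set result we know is due to Bhattiprolu, Lee and Naor [4]. They relate constant-factor maximization of arbitrary quadratic forms over a convex body to a type-2 constant, with hardness resting on complexity hypotheses. Theorem 1.2 concerns convex forms and levels near 1, and it determines the exponent of the size up to logarithmic factors.

For polytopes, Bourgain [7] and Schechtman and Tomczak-Jaegermann [20] constructed almost cubical *sections*, and such sections yield almost cubical images. The dimension obtained in [20] is of order $\sqrt L/(\ln K\ln\ln K)$. For images, Theorem 1.3 gives order $L/\ln^4K$, and it covers ellipsoids of any rank. Isomorphic versions of the question are studied in [8, 10]. Our proof uses blocking in the spirit of James [13] and Elton's application [10] of the Sauer–Shelah lemma.

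The upper bound uses Lasserre's relaxations [15]. Its analysis adapts reweighting [1] and the argmax principle of Jeronimo, Wu and Xu [14], which has already given dimension-free bounds for related quantum problems [11]. What we need from it is a degree nearly linear in $\omega$, for a system that is linear in the constraint data.

### 1.4. Organization of the paper

Section 2 gives the upper bound. Section 3 proves Theorem 1.3 and the lower bound. Section 4 treats conic-quadratic constraints, and the appendix contains the technical lemmas.

We write $|y|_k=(y^TQ_ky)^{1/2}$ and $\|y\|_V=\max_k|y|_k$. We shall use the following inequality [6, Theorem 6.10]. If $F$ is convex and $\sigma$-Lipschitz and $\xi$ is a uniformly random sign vector, then

$$\Pr\big(F(\xi)>\mathbb EF(\xi)+t\big)\le e^{-t^2/(8\sigma^2)},\qquad t>0. \tag{1.4}$$

## 2. Approximate robust counterparts with level close to one

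For $r\ge1$, let $\mathcal M_r$ be the cone of polynomials

$$p_0(y)+\sum_kp_k(y)(1-y^TQ_ky),$$

where $p_0$ is a sum of squares of degree at most $2r$, and $p_1,\dots,p_K$ are sums of squares of degree at most $2r-2$. Members of $\mathcal M_r$ are nonnegative on $V$. In terms of the Gram matrices of the $p_k$, membership in $\mathcal M_r$ is a system of size at most $(K+1)(L+1)^r$. The cone is closed, because the integral of a member over $V$ bounds its Gram matrices.

Put $z=(1,y^T)^T$ and $W[x]=(a[x],A[x])$. Consider the following system in $x$ and a symmetric matrix $Z$:

$$\begin{bmatrix}Z&W[x]^T\\ W[x]&I_M\end{bmatrix}\succeq0,\qquad 2b[x]^Ty+c[x]-z^TZz\in\mathcal M_r. \tag{2.1}$$

**Theorem 2.1.** *There is an absolute constant $C_0$ such that, for $0<\varepsilon\le1$ and*

$$r\ge C_0\,\varepsilon^{-3}\,\omega\ln(2\omega)\ln(2K), \tag{2.2}$$

*system (2.1) is an approximate robust counterpart of (UQC) with level of conservativeness at most $1+\varepsilon$.*

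*Proof.* If (2.1) holds and $y\in V$, then $\|W[x]z\|^2\le z^TZz\le2b[x]^Ty+c[x]$. Hence $x\in\mathcal X_1$.

Conversely, let $x\in\mathcal X_{1+\varepsilon}$, and put

$$f(y)=\|W[x]z\|^2-\|a[x]\|^2-2b[x]^Ty,\qquad\kappa=c[x]-\|a[x]\|^2.$$

Then $f$ is convex, $f(0)=0$, and $f\le\kappa$ on $(1+\varepsilon)V$. Thus $\kappa\ge0$ and $f\le\kappa/(1+\varepsilon)$ on $V$. If $\kappa>0$, Lemma A.2 applied to $(1+\varepsilon)f/\kappa$ gives $\kappa-f\in\mathcal M_r$. If $\kappa=0$, then $f\equiv0$ and the same is true. So (2.1) holds with $Z=W[x]^TW[x]$. □

The size of (2.1) is at most $M+L+1+(K+1)(L+1)^r$. Since $1\le\omega\le K$, this proves the upper bound in Theorem 1.2.

## 3. Lower bounds on the size of approximate robust counterparts

### 3.1. Mapping an intersection of ellipsoids onto a box

*Proof of Theorem 1.3.* We construct $2n$ vectors of nearly equal norm, most of whose signed sums are hardly longer than the vectors themselves. Put

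$$\ell=\lceil\ln(8K^2)\rceil,\quad p=3\ell,\quad\theta=\frac\varepsilon8,\quad\eta=\frac{\theta^2}{16p^2\ell},\quad J=\Big\lceil\frac{\ln p}{\ln(1+\theta)}\Big\rceil,\quad m=2nJp.$$

For a sufficiently small $c_0$, the assumption on $n$ implies $n\le\theta^2\omega/(32p^3J)$, which means

$$m\le\eta\ell\omega. \tag{3.1}$$

In particular, $2n\le\omega\le K$.

*Step I (sampling).* By Lemma A.1 there is a random vector $y$ with $\|y\|_V=1$ and $\mathbb E|y|_k^2\le1/\omega$ for all $k$. Take independent copies $y_1,\dots,y_m$, and let

$$S_k=\sum_{i=1}^m\min\{1,|y_i|_k^2/\eta\}.$$

The summands lie in $[0,1]$, and $\mathbb ES_k\le\ell$ by (3.1). Hence $\mathbb Ee^{S_k}\le e^{(e-1)\ell}$, and $\Pr(S_k>p)\le e^{-\ell}<1/K$. Fix a sample with $S_k\le p$ for all $k$.

Call $i$ *heavy for $k$* if $|y_i|_k^2>\eta$, and *light for $k$* otherwise. For each $k$,

$$\#\{i\text{ heavy for }k\}\le p,\qquad\sum_{i\text{ light for }k}|y_i|_k^2\le p\eta. \tag{3.2}$$

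*Step II (extremal blocks).* A *block* is a sum $\sum_{i\in T}\pm y_i$ with $1\le|T|\le p$. Choose $2nJ$ blocks successively, each of largest $\|\cdot\|_V$-norm among the blocks formed from indices not yet used. This is possible because $m=2nJp$. The norms obtained are nonincreasing and lie in $[1,p]$.

Divide the sequence into $J$ consecutive groups of $2n$ blocks. In some group, the ratio of the first norm to the last is at most $p^{1/J}\le1+\theta$. Denote its blocks by $v_1,\dots,v_{2n}$, and put $\beta=\|v_1\|_V\ge1$. Then:

(a) $\|v_j\|_V\ge\beta/(1+\theta)$ for every $j$;

(b) every block formed from indices occurring in $v_1,\dots,v_{2n}$ has norm at most $\beta$.

Property (b) holds because all these indices were available when $v_1$ was chosen.

*Step III (signed sums).* For $\xi\in\{\pm1\}^{2n}$ let $v(\xi)=\sum_j\xi_jv_j$. Fix $k$, and split $v_j=v_j'+v_j''$ into the terms that are heavy and light for $k$, respectively. By (3.2) and (b),

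$$\Big|\sum_j\xi_jv_j'\Big|_k\le\beta\quad\text{for every }\xi.$$

By the Cauchy–Schwarz inequality and (3.2), $\sum_j|v_j''|_k^2\le p^2\eta=:\sigma^2$. The convex function $\xi\mapsto|\sum_j\xi_jv_j''|_k$ is therefore $\sigma$-Lipschitz and has mean at most $\sigma$. By (1.4), with probability at least $1-e^{-\ell}$ it is at most

$$\sigma(1+\sqrt{8\ell})\le4\sigma\sqrt\ell=\theta.$$

A union bound over $k$ shows that

$$\|v(\xi)\|_V\le(1+\theta)\beta \tag{3.3}$$

except with probability at most $1/(8K)$. Let $\mathcal F$ consist of those $\xi$ for which (3.3) holds at $\xi$ and at the $2n$ vectors obtained from $\xi$ by changing one sign. Since $2n+1\le2K$, the set $\mathcal F$ contains at least three quarters of all sign vectors.

*Step IV (the map).* Choose $h_j\in\mathbb R^L$ with $h_j^Tv_j=\|v_j\|_V$ and $|h_j^Ty|\le\|y\|_V$ for all $y$. Let $\xi\in\mathcal F$, and let $\xi'$ be $\xi$ with its $j$th sign changed. Then

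$$\xi_jh_j^Tv(\xi)=2\|v_j\|_V+\xi_jh_j^Tv(\xi')\ge\frac{2\beta}{1+\theta}-(1+\theta)\beta.$$

So the point $y(\xi)=v(\xi)/((1+\theta)\beta)$ lies in $V$ and satisfies

$$\xi_jh_j^Ty(\xi)\ge\frac2{(1+\theta)^2}-1\ge1-4\theta,\qquad j=1,\dots,2n. \tag{3.4}$$

We have $|\mathcal F|>2^{2n-1}\ge\sum_{i<n}\binom{2n}i$. By the Sauer–Shelah lemma [19], there is a set $T$ of $n$ coordinates on which $\mathcal F$ realizes every sign pattern. Put $\Pi_0y=(h_j^Ty)_{j\in T}$.

Clearly $\Pi_0V\subseteq B_n$. By (3.4), the support function of $\Pi_0V$ is at least $(1-4\theta)\|\cdot\|_1$, so $\Pi_0V\supseteq(1-4\theta)B_n$. Since $(1-4\theta)^{-1}\le1+\varepsilon$, the map $\Pi=\Pi_0/(1-4\theta)$ has the required property. □

### 3.2. Box uncertainty

The *positive semidefinite rank* of a nonnegative matrix $S$ is the least order of matrices $X_i,Y_j\succeq0$ with $S_{ij}=\operatorname{Tr}X_iY_j$. We use the standard factorization theorem ([12]; see also [18, Theorem 2.4]). If a set has a representation of size $N$, the points $A_i$ belong to it, and the affine functions $f_j$ are nonnegative on it, then the matrix $(f_j(A_i))$ has positive semidefinite rank at most $N+1$.

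A random sign string is *$s$-wise uniform* if every set of at most $s$ of its coordinates is uniformly distributed. The next statement is the case of affine functions in [18, Main Theorem 1].

**Theorem 3.1** (Pelleriti and Pokutta). *There are absolute constants $c_1,c_2>0$ with the following property. Let $\xi$ and $\zeta$ be uniformly distributed on finite sets. Let $\phi(\xi)$ and $\psi(\zeta)$ be $2d$-wise uniform sign strings of the same length, where $d\ge1$. Let $F_\zeta$ be affine functions with $S_{\xi\zeta}:=F_\zeta(\phi(\xi))\in[0,1]$. If $F_\zeta(t^2\psi(\zeta))\le-\delta$ for all $\zeta$, where $0<t<1$ and $\delta>0$, then*

$$\delta\exp\big(c_1d(1-t)^{3/2}\big)\le c_2(\operatorname{rank}_{\rm psd}S)^2.$$

From it we derive an exponential bound for the box at every level below $\sqrt{\pi/2}$. Write $\|A\|_{\infty\to2}=\max_{y\in B_n}\|Ay\|$.

**Theorem 3.2.** *For $1\le\Omega<\sqrt{\pi/2}$ there is $\kappa>0$ such that the following holds for all $n$. If $\mathcal A\subseteq\mathbb R^{n\times n}$ satisfies*

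$$\{A:\|A\|_{\infty\to2}\le1/\Omega\}\subseteq\mathcal A\subseteq\{A:\|A\|_{\infty\to2}\le1\}, \tag{3.5}$$

*then every semidefinite representation of $\mathcal A$ has size at least $\kappa e^{\kappa n}$.*

*Proof. Step I (sign vectors with a flat Hadamard transform).* Let $q=4^j$ with $j\ge1$, and index the coordinates of $\mathbb R^q$ by $\tau\in\mathbb F_2^{2j}$. The symbol $\circ$ denotes the entrywise product. Let $H$ be the orthogonal matrix with entries $q^{-1/2}(-1)^{\alpha\cdot\tau}$. Let $\mathcal C$ be the group of sign vectors $\pm((-1)^{\alpha\cdot\tau})_\tau$, $\alpha\in\mathbb F_2^{2j}$. Finally, let $w_\tau=(-1)^{\tau_1\tau_2+\dots+\tau_{2j-1}\tau_{2j}}$ be the standard bent function.

One has $Hw=w$: this is immediate for $j=1$ and follows in general by taking tensor powers. Multiplying a vector by $c\in\mathcal C$ permutes the entries of its transform, up to a common sign. Hence

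$$\|H(c\circ s)\|_1=\|Hs\|_1,\qquad H(c\circ w)\in\{\pm1\}^q\qquad(c\in\mathcal C,\ s\in\mathbb R^q). \tag{3.6}$$

Let $I\subset\mathbb F_2^{2j}$ consist of $0$ and the unit vectors. Each $s\in\{\pm1\}^q$ agrees on $I$ with exactly one $c(s)\in\mathcal C$. The map $\operatorname{syn}(s)=s\circ c(s)$ is a group homomorphism with kernel $\mathcal C$. Its image consists of the sign vectors equal to 1 on $I$.

A *string* is a tuple $z=(z_1,\dots,z_m)$ of vectors in this image. We identify it with its coordinates outside $I$.

*Step II (points of $\mathcal A$).* Fix $\gamma$ with $\sqrt{2/\pi}<\gamma<1/\Omega$. Take the constants $q,D,\delta_0$ of Lemma A.3, and put $\nu=\lfloor n/(Dq)\rfloor$ and $m=D\nu$. We may assume that $n$ is large, since small $n$ are covered by decreasing $\kappa$.

The lemma supplies sign vectors $\sigma_i\in\{\pm1\}^q$ and indices $v(i,\tau)\in\{1,\dots,\nu\}$, for $i=1,\dots,m$. With the notation $u[i]=(u_{v(i,\tau)})_\tau$, they have two properties:

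(P1) $\displaystyle\frac{\sqrt\nu}{mq}\sum_i\|H(\sigma_i\circ u[i])\|_1\le\gamma\|u\|$ for all $u\in\mathbb R^\nu$;

(P2) the string $\phi(\xi)=(\operatorname{syn}(\xi[i]))_i$ is $\lfloor\delta_0\nu\rfloor$-wise uniform when $\xi$ is uniform on $\{\pm1\}^\nu$.

For a string $z$, define $G_z:\mathbb R^\nu\to\mathbb R^{mq}$ and $A_z$ by

$$G_zu=\frac{\sqrt\nu}{mq}\big(H(\sigma_i\circ z_i\circ u[i])\big)_{i\le m},\qquad A_z=\frac{G_z^T}{\gamma\Omega}.$$

Both are affine in $z$. Matrices and vectors are padded with zeros to dimension $n$.

If $z=\phi(\xi)$, then $z_i\circ u[i]=c(\xi[i])\circ(\xi\circ u)[i]$. So (3.6) and (P1) give $\|G_zu\|_1\le\gamma\|u\|$. By duality, $\|A_z\|_{\infty\to2}\le1/\Omega$. Thus $A_{\phi(\xi)}\in\mathcal A$ for every $\xi$.

*Step III (valid inequalities).* For $\zeta\in\{\pm1\}^\nu$ put

$$\psi(\zeta)_i=\operatorname{syn}(w\circ\sigma_i\circ\zeta[i]).$$

This is $\phi(\zeta)$ multiplied by a fixed string, so it is also $\lfloor\delta_0\nu\rfloor$-wise uniform. The vector $\sigma_i\circ\psi(\zeta)_i\circ\zeta[i]$ belongs to $w\circ\mathcal C$. By (3.6),

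$$y_\zeta=\big(H(\sigma_i\circ\psi(\zeta)_i\circ\zeta[i])\big)_{i\le m}$$

is a sign vector. Put $u_\zeta=\zeta/\sqrt\nu$. Since $H$ is orthogonal, $|y_\zeta^TG_zu_\zeta|\le1$ for every string $z$, and $y_\zeta^TG_{\psi(\zeta)}u_\zeta=1$.

By (3.5), the affine function $f_\zeta(A)=(1-u_\zeta^TAy_\zeta)/2$ maps $\mathcal A$ into $[0,1]$. Let $F_\zeta(z)=f_\zeta(A_z)$. Then $F_\zeta(\phi(\xi))\in[0,1]$, whereas

$$F_\zeta(\psi(\zeta))=\frac12\Big(1-\frac1{\gamma\Omega}\Big)=:-2\delta<0.$$

Also $F_\zeta\le2$ on all strings, and hence $F_\zeta(0)\le2$ by averaging. Therefore

$$F_\zeta(t^2\psi(\zeta))\le-2\delta t^2+2(1-t^2)\le-\delta$$

for some $t\in(0,1)$ depending only on $\Omega$. Theorem 3.1 with $d=\lfloor\delta_0\nu/2\rfloor$ and the factorization theorem complete the proof. □

**Remark 3.3.** For $V=B_L$, Lemma A.4 and the argument of Theorem 2.1 show that (2.1) with $r=1$ has level at most $\sqrt{\pi/2}$. Thus $N(B_L,\sqrt{\pi/2})\le3L+2$, although $\omega=K=L$. The range of $\Omega$ in Theorem 1.2 therefore cannot be extended upward.

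### 3.3. Intersection-of-ellipsoids uncertainty

*Proof of the lower bound in Theorem 1.2.* Choose $\varepsilon\in(0,1]$ with $\Omega'=(1+\varepsilon)\Omega<\sqrt{\pi/2}$, and let $n=\lfloor c_0\varepsilon^3\omega/\ln^4(2K)\rfloor$. Since $N(V,\Omega)\ge1$, we may assume that $n$ exceeds a constant depending on $\Omega$. Take $\Pi$ from Theorem 1.3.

Consider the constraint

$$\|Xy\|^2\le1\quad\forall y\in\rho V \tag{3.7}$$

with decision variable $X\in\mathbb R^{n\times L}$. It has a counterpart $\hat{\mathcal R}$ of size at most $n+N(V,\Omega)$ and level at most $\Omega$. The set $\mathcal A=\{A:A\Pi\in\hat{\mathcal R}\}$ has a representation of the same size. Because

$$\|A\|_{\infty\to2}\le\max_{y\in V}\|A\Pi y\|\le(1+\varepsilon)\|A\|_{\infty\to2},$$

it satisfies (3.5) with $\Omega'$ in place of $\Omega$. Theorem 3.2 gives $n+N(V,\Omega)\ge\kappa e^{\kappa n}$, and the bound follows. □

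The same map limits algorithms that are not based on LMIs.

**Corollary 3.4.** *Let $V_L\subset\mathbb R^L$, $L=1,2,\dots$, be any sequence of sets (1.1) with rational data of total bit size polynomial in $L$. Assume that $\omega\ge L^\delta$ for some $\delta>0$ and all large $L$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm, given a rational matrix $X$, approximates $\max_{y\in V_L}\|Xy\|$ within a fixed factor below $\sqrt{\pi/2}$.*

*Proof.* Fix a small $\varepsilon>0$. For each $n$, Theorem 1.3 gives a map $\Pi$ for some $L$ polynomial in $n$. The set $V_L$ lies between balls of radii $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. Hence $\Pi$ can be rounded to a matrix $\Pi'$ of polynomial bit size with $\|(\Pi-\Pi')y\|_\infty\le\varepsilon$ on $V_L$. Comparing support functions gives

$$(1-\varepsilon)B_n\subseteq\Pi'V_L\subseteq(1+2\varepsilon)B_n.$$

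With $\Pi'$ and the data of $V_L$ as advice, the algorithm applied to $X=A\Pi'$ approximates $\|A\|_{\infty\to2}$ within a factor below $\sqrt{\pi/2}$. This is NP-hard [9, Theorem 1.3]. □

## 4. Uncertain conic-quadratic constraints

When the two sides of a conic-quadratic constraint are perturbed independently, [3, section 3] treats the right-hand side exactly. What remains is the constraint

$$\|a[x]+A[x]y\|\le\tau\quad\forall y\in\rho V \tag{4.1}$$

in the variables $(x,\tau)$.

**Theorem 4.1.** *Theorem 1.2 remains true when (UQC) is replaced by (4.1) in Definition 1.1.*

*Proof.* Setting $\tau=1$ yields the constraint (3.7), so the lower bound carries over. For the upper bound, take $r$ as in (2.2) with $\varepsilon=\Omega-1$, and use

$$\begin{bmatrix}Z&W[x]^T\\W[x]&\tau I_M\end{bmatrix}\succeq0,\qquad\tau-z^TZz\in\mathcal M_r.$$

These conditions imply $\tau\ge0$ and $\|W[x]z\|^2\le\tau z^TZz\le\tau^2$ on $V$.

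Conversely, suppose that (4.1) holds with $\rho=\Omega$. The proof of Theorem 2.1 gives $\tau^2-\|W[x]z\|^2\in\mathcal M_r$. If $\tau>0$, take $Z=W[x]^TW[x]/\tau$. If $\tau=0$, then $W[x]=0$, and we take $Z=0$. □

## Appendix. Technical lemmas

**Lemma A.1.** *There is a finitely supported random vector $y$ with $\|y\|_V=1$ and $\mathbb E|y|_k^2\le1/\omega$ for all $k$. Moreover, (1.3) holds.*

*Proof.* The convex hull of the points $(|y|_k^2)_{k\le K}$ with $\|y\|_V=1$ is compact. Suppose that it misses $(-\infty,1/\omega]^K$. Separation then gives a probability vector $p$ and a number $\theta>1/\omega$ with $\sum_kp_k|y|_k^2\ge\theta\|y\|_V^2$ for all $y$. So $\lambda=p/\theta$ is feasible in (1.2) and has value less than $\omega$. This contradiction proves the first claim.

Let $\lambda$ be optimal in (1.2), and let $Q=\sum_k\lambda_kQ_k\succ0$. The ellipsoid $E=\{y:y^TQy\le1\}$ satisfies $E\subseteq V\subseteq\sqrt\omega E$. Hence $d(V)^2\le\omega$. Since $Q_k\preceq Q$,

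$$L=\sum_k\lambda_k\operatorname{Tr}Q^{-1}Q_k\le\omega\max_k\operatorname{rank}Q_k.$$

The choice $\lambda_k=1$ shows that $\omega\le K$. If $P=\sum_kp_kQ_k$ has the largest determinant over all probability vectors $p$, the optimality conditions give $\operatorname{Tr}P^{-1}Q_j\le L$. Thus $Q_j\preceq LP$ for all $j$, and $\omega\le L$.

Finally, choose coordinates in which $\|\cdot\|_V\le\|\cdot\|\le d(V)\|\cdot\|_V$. Let $g$ be a centered Gaussian vector with covariance $\omega\,\mathbb Eyy^T$. Then $\mathbb E|g|_k^2\le1$, so diagonalization and Jensen's inequality give $\mathbb E\exp(|g|_k^2/4)\le\sqrt2$. Consequently $\mathbb E\|g\|_V^2\le4\ln(2K)$, and

$$\omega\le\mathbb E\|g\|^2\le4\ln(2K)\,d(V)^2.\qquad\square$$

**Lemma A.2** (approximate S-lemma of higher degree). *Let $f(y)=y^TRy+2g^Ty$ with $R\succeq0$, and assume that $f\le1$ on $V$. If $0<\varepsilon\le1$ and (2.2) holds, then $1+\varepsilon-f\in\mathcal M_r$.*

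*Proof.* Since $\mathcal M_r$ is closed, it suffices to show that $\mathcal Ef\le(1+\varepsilon)\mathcal E1$ for every linear functional $\mathcal E$ that is nonnegative on $\mathcal M_r$. After adding an arbitrarily small multiple of integration over $V$ and normalizing, we may assume that $\mathcal E$ is positive on $\mathcal M_r\setminus\{0\}$ and $\mathcal E1=1$. Put

$$\eta=\frac\varepsilon6,\quad D=1+\omega,\quad m=\Big\lceil\frac{4D\ln(2K+2)}{\eta^2}\Big\rceil,\quad s=\Big\lceil\frac{(m+1)\ln D}{2\eta}\Big\rceil.$$

For a suitable $C_0$, (2.2) implies $r\ge m+1+2s$.

Choose coordinates in which $\sum_k\lambda_kQ_k=I$ for an optimal $\lambda$ in (1.2). Then $Q_k\preceq I$ and $\omega-\|y\|^2\in\mathcal M_1$. With $z=(1,y^T)^T$, it follows that

$$D-(u^Tz)^2\in\mathcal M_1\quad\text{for every unit vector }u\in\mathbb R^{L+1}. \tag{A.1}$$

On $V$ we have $-2g^Ty\le f(-y)\le1$. Convex Lagrange duality therefore gives $1+2g^Ty\in\mathcal M_1$, and so $\varphi:=1+f\in\mathcal M_1$.

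*Step I (reweighting).* Let $u$ maximize $G(u)=\mathcal E[(u^Tz)^{2m+2}\varphi^{2s}]$ over the unit sphere. Put $w=(u^Tz)^{2m}\varphi^{2s}$, and define $\mathcal E'p=\mathcal E[wp]/\mathcal Ew$ for quadratic polynomials $p$. The functional $\mathcal E'$ is nonnegative on $\mathcal M_1$. Let $X=\mathcal E'[zz^T]\succeq0$.

For a unit vector $v\perp u$ we have $G(u+tv)\le(1+t^2)^{m+1}G(u)$ for all $t$. Comparing the terms of first and second order, and using (A.1), we obtain

$$v^TXu=0,\qquad v^TXv\le\frac{u^TXu}{2m+1}\le\frac D{2m+1}=:\delta.$$

Thus $X=\bar z\bar z^T+X'$, where $\bar z$ is a multiple of $u$ and $0\preceq X'\preceq\delta I$.

*Step II (the objective is nearly preserved).* Let $a_j=\mathcal E[(u^Tz)^{2m}\varphi^j]>0$ for $0\le j\le2s+1$. For $1\le j\le2s$ and real $t$, the polynomial $(u^Tz)^{2m}\varphi^{j-1}(\varphi-t)^2$ belongs to $\mathcal M_r$. Hence $a_j^2\le a_{j-1}a_{j+1}$. The same argument with the first coordinate vector $e_0$ in place of $u$ gives $\mathcal E\varphi^{2s}\ge(\mathcal E\varphi)^{2s}$.

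By (A.1) and the choice of $u$,

$$a_0\le D^m,\qquad Da_{2s}\ge G(u)\ge G(e_0)\ge(\mathcal E\varphi)^{2s}.$$

Since the ratios $a_{j+1}/a_j$ are nondecreasing,

$$\mathcal E'\varphi=\frac{a_{2s+1}}{a_{2s}}\ge\Big(\frac{a_{2s}}{a_0}\Big)^{1/(2s)}\ge D^{-(m+1)/(2s)}\,\mathcal E\varphi\ge e^{-\eta}\,\mathcal E\varphi. \tag{A.2}$$

*Step III (rounding).* We use random signs in an eigenbasis, as in [3, Lemma A.6]. Put

$$\hat R=\begin{bmatrix}0&g^T\\g&R\end{bmatrix},\qquad\hat Q_0=e_0e_0^T,\qquad\hat Q_k=\begin{bmatrix}0&0\\0&Q_k\end{bmatrix}.$$

Then $\hat Q_k\preceq I$ and $\operatorname{Tr}\hat Q_kX\le1$ for $0\le k\le K$. Write $X'=SS^T$ with $S^T\hat RS$ diagonal.

For a random sign vector $\xi$, each of the $2K+2$ functions $\|\hat Q_k^{1/2}(\bar z\pm S\xi)\|$ is convex and $\sqrt\delta$-Lipschitz in $\xi$, with mean at most 1. Since $(2K+2)e^{-\eta^2/(8\delta)}<1$, inequality (1.4) gives a $\xi$ for which all of them are at most $1+\eta$.

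The values of the form $\hat R$ at the two points $\bar z\pm S\xi$ have average $\operatorname{Tr}\hat RX=\mathcal E'f$. Each point equals $(1+\eta)(t,y^T)^T$ for some $|t|\le1$ and $y\in V$, and

$$y^TRy+2tg^Ty\le\max\{f(y),f(-y)\}\le1.$$

Hence $\mathcal E'f\le(1+\eta)^2$. By (A.2) and $\eta\le1/6$,

$$1+\mathcal Ef\le e^\eta\big(1+(1+\eta)^2\big)\le2+6\eta=2+\varepsilon.\qquad\square$$

**Lemma A.3.** *For every $\gamma>\sqrt{2/\pi}$ there are $q=4^j$, a positive integer $D$ and $\delta_0>0$ such that, for every $\nu\ge1$ and $m=D\nu$, some choice of $\sigma_i$ and $v(i,\tau)$ satisfies (P1) and (P2) of section 3.2.*

*Proof.* Choose all signs and indices independently and uniformly.

*Property (P1).* Fix a row $\alpha$ of $H$. Then $(H(\sigma_i\circ u[i]))_\alpha=g_i^Tu$, where the vectors $g_i$ are independent and identically distributed, with $\mathbb E\|g_i\|^2=1$.

For $\|u\|^2=\nu$, the variable $g_i^Tu$ is a sum of $q$ independent, identically distributed symmetric variables of variance $1/q$. As $q$ is even, its characteristic function at $t$ is at least $(1-t^2/(2q))_+^q$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}dt$ gives

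$$\mathbb E|g_i^Tu|\le\mu_q:=\frac2\pi\int_0^\infty\frac{1-(1-t^2/(2q))_+^q}{t^2}\,dt.$$

By dominated convergence, $\mu_q\to\sqrt{2/\pi}$ as $q\to\infty$. With independent random signs $\epsilon_i$, symmetrization and contraction [6, Chapter 11] yield

$$\mathbb E\sup_{\|u\|^2=\nu}\frac1m\sum_i|g_i^Tu|\le\mu_q+\frac{2\sqrt\nu}m\,\mathbb E\Big\|\sum_i\epsilon_ig_i\Big\|\le\mu_q+\frac2{\sqrt D}=:\gamma'.$$

Choose $q$ and $D$ so that $\gamma'<\gamma$. Averaging over $\alpha$ and applying Markov's inequality, we find that (P1) holds with probability at least $1-\gamma'/\gamma$.

*Property (P2).* This is the usual expansion argument (cf. [21]). A nonempty product of coordinates of $\operatorname{syn}(s)$ outside $I$ is a nontrivial character $\prod_{\tau\in T}s_\tau$ that equals 1 on $\mathcal C$. Thus $|T|$ is even and $\sum_{\tau\in T}\tau=0$, which forces $|T|\ge4$.

Consider a nonempty product of at most $\delta_0\nu$ coordinates of $\phi(\xi)$, involving $h$ values of $i$. It is a product of variables $\xi_{v(i,\tau)}$ over at least $4h$ distinct pairs $(i,\tau)$. Its mean is zero unless each variable occurs an even number of times. In that case, at least $2h$ of the $qh$ indices $v(i,\tau)$ belonging to these $i$ repeat an earlier one. Hence (P2) fails with probability at most

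$$\sum_{1\le h\le\delta_0\nu}\binom mh2^{qh}\Big(\frac{qh}\nu\Big)^{2h}\le\sum_{h\ge1}\big(eD2^qq^2\delta_0\big)^h.$$

For small $\delta_0$ this is less than $1-\gamma'/\gamma$, so both properties hold for some choice. □

The last lemma extends the $\pi/2$ theorem [17] to functions with a linear term.

**Lemma A.4.** *Let $V=B_L$, described by $y_i^2\le1$, and let $\rho=\sqrt{\pi/2}$. If a convex quadratic function $f$ satisfies $f\le\kappa$ on $\rho V$, then $\kappa-f\in\mathcal M_1$.*

*Proof.* As in Lemma A.2, it suffices to show that $\mathcal Ef\le\kappa$ when $\mathcal E$ is positive on $\mathcal M_1\setminus\{0\}$ and $\mathcal E1=1$. Let $\mu=\mathcal Ey$ and $\Sigma=\mathcal E[yy^T]-\mu\mu^T\succ0$, and put $\sigma_i=\sqrt{\Sigma_{ii}}$. Then $\sigma_i^2\le1-\mu_i^2$.

Define $t_i$ by $\int_0^{t_i}e^{-s^2/2}ds=\mu_i$. The even function $(\int_0^te^{-s^2/2}ds)^2+e^{-t^2}$ equals 1 at zero, and differentiation shows that it is nondecreasing for $t\ge0$. Hence $\theta_i:=\sigma_ie^{t_i^2/2}\le1$.

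Let $g$ be a centered Gaussian vector with covariance $\Sigma$, and set

$$Y_i=(1-\theta_i)\mu_i+\theta_i\rho\operatorname{sign}(g_i+\sigma_it_i).$$

Then $Y\in\rho V$, $\mathbb EY_i=\mu_i$ and $\mathbb EY_ig_i=\sigma_i^2$. The remainder $Y_i-\mu_i-g_i$ is a function of $g_i$ that is orthogonal to $1$ and $g_i$, and therefore to every $g_j$. So the covariance of $Y$ dominates $\Sigma$. As $f$ is a convex quadratic function, $\mathcal Ef\le\mathbb Ef(Y)\le\kappa$. □
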